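\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\Eb{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Gb{\mathbb{G}}
\newcommand\Gconf{\mathbb{G}^{\mathrm{conf}}}
\newcommand\Hc{\mathcal{H}}
\newcommand\qb{\bm{q}}
\newcommand\ab{\bm{a}}
\newcommand\Fst{F^{\mathrm{star}}}
\newcommand\Fed{F^{\mathrm{edge}}}

\title{A short proof of the 2-RSB bound on the maximum cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Harangi bounded the maximum cut of random regular graphs of fixed degree by a
formula with two steps of replica symmetry breaking (2-RSB). He obtained it as
the zero-temperature limit of a general interpolation theorem, which rests on
Ruelle probability cascades and a randomized interpolation path.

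We give a short, elementary proof of his bound. Working directly at zero
temperature, we prove a quadratic inequality for the addition of one edge.
Its product over the number of unpaired half-edges telescopes, and the bound
follows. No cascades, random walks or concentration inequalities are needed.
\end{abstract}

\maketitle

\section{Introduction} \label{sec:intro}

The subject of this note is Harangi's upper bound \cite{harangi} on the
\emph{maximum cut} of \emph{random regular graphs}.

For a graph $G$, let $\gamma(G)$ be the largest fraction of its edges that can
run between a vertex set and its complement. We fix a degree $d$ and write
$\Gb_{N,d}$ for a uniformly chosen simple $d$-regular graph on $N$ vertices.
Throughout, $dN$ is even and $M := dN/2$ is the number of edges.

\subsection{Ising model}
For $\tau \in \{-1,+1\}^{V(G)}$, let $\Hc_G(\tau)$ count the edges whose two
endpoints have equal spins. The \emph{ground state energy} and the
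\emph{partition function} at $\beta>0$ are
\[ h(G) := \min_\tau \Hc_G(\tau) \quad \text{and} \quad
Z_{G,\beta} := \sum_\tau e^{-\beta \Hc_G(\tau)} .\]
Thus $\gamma(G) = 1-h(G)/M$ for a graph with $M$ edges. Harangi's bound is
stated in terms of
\[ \Phi_d(\beta) := \lim_{N \to \infty} \frac{\Eb \log Z_{\Gb_{N,d},\beta}}{N}
\quad \text{and} \quad
\Phi^\ast_d := \liminf_{\beta \to \infty} \frac{\Phi_d(\beta)}{\beta} .\]
The first limit exists by \cite{bgt}. We do not rely on this, since our
estimates apply to the upper limit.

\subsection{Interpolation method}
To bound $\Phi_d(\beta)$ from above, one gradually replaces the edges of the
graph by random external fields until the vertices no longer interact. This
method comes from Guerra's work \cite{guerra} on the Sherrington--Kirkpatrick
model, and was brought to sparse graphs in \cite{fl,flt,pt}. Bounds with any
number of steps of replica symmetry breaking (RSB) were proved for random regular
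graphs by Sly, Sun and Zhang \cite[Appendix E]{ssz}, and for general degree
distributions by Lelarge and Oulamara \cite{lo}.

Coja-Oghlan, Loick, Mezei and Sorkin \cite{clms} deduced from \cite{ssz} the
1-RSB bound on the maximum cut that Zdeborov\'a and Boettcher \cite{zb} had
predicted. Harangi \cite{harangi} took the 2-RSB case of the same theorem, let
$\beta \to \infty$ while one Parisi parameter tends to zero, and arrived at the
formula below.

\subsection{Discrete 2-RSB formula}
We write a probability distribution on $\{-1,0,+1\}$ as a vector
$\ab=(a^-,a^0,a^+)$. For $\sigma \in \{-1,0,+1\}^d$, let $k(\sigma)$ be the
smaller of the number of entries $-1$ and the number of entries $+1$. Set
\begin{align*}
\Fed_z(\ab_1,\ab_2) &:= 1-(1-z)\big(a_1^-a_2^- + a_1^+a_2^+\big), \\
\Fst_z(\ab_1,\ldots,\ab_d) &:=
\sum_{\sigma \in \{-1,0,+1\}^d} a_1^{\sigma_1}\cdots a_d^{\sigma_d}\, z^{k(\sigma)} .
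\end{align*}

\begin{theorem}[{Harangi \cite[Theorem 1.2]{harangi}}] \label{thm:main}
Let $z,m \in (0,1)$, let $(p_1,\ldots,p_n)$ be a probability vector, and let
$\qb_1,\ldots,\qb_n$ be probability distributions on $\{-1,0,+1\}$. Put
\[ A := \sum_{i_1,\ldots,i_d=1}^n p_{i_1}\cdots p_{i_d}\,
\Fst_z(\qb_{i_1},\ldots,\qb_{i_d})^m ,
\qquad
B := \sum_{i,j=1}^n p_i p_j\, \Fed_z(\qb_i,\qb_j)^m .\]
Then
\[ \Phi^\ast_d \, m \log(1/z) \leq \log A - \frac d2 \log B .\]
\end{theorem}

We will deduce the theorem from the moment estimate
\begin{equation} \label{eq:moment}
\Eb\, z^{m h(\Gb_{N,d})} \leq A^N B^{-M} e^{O(\sqrt N \log N)} ,
\end{equation}
in which the implied constant depends only on $d$ and $z$. This estimate also
gives the bound on the cut directly. By Markov's inequality, for every fixed
$\varepsilon>0$ we have
\[ \gamma(\Gb_{N,d}) \leq
1+\frac{(2/d)\log A-\log B}{m\log(1/z)}+\varepsilon \]
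outside an event of probability at most $z^{m\varepsilon M}e^{o(N)}$. For the
choice of parameters we refer to \cite{harangi}, where, for example, the value
$0.923867$ is reported for $d=3$.

\subsection{Comparison with earlier proofs}
Our argument is still an interpolation, and its closest relative is that of
Lelarge and Oulamara \cite{lo}. They keep a supply of unpaired half-edges,
compare the effect of a new edge with that of a new field, and follow a random
walk, adapted from Salez \cite{salez}, that removes fields and adds edges. The
RSB formula is then obtained by inserting Ruelle cascade weights. Their theorem,
like that of \cite{ssz}, covers many models that we do not consider. For
Theorem~\ref{thm:main}, we simplify this route in three ways.
\begin{itemize}
\item We interpolate a single expectation of an $m$-th power, taken over the
graph as well, instead of an expected logarithm. The exponent is handled by the
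binomial series, so no cascades appear. Passing to simple graphs costs a constant
factor, so no concentration is needed.
\item We take a geometric mean over the number of unpaired half-edges. The errors
then telescope. This replaces the random walk and the martingale estimates that
keep it from exhausting the supply.
\item We work with ground states throughout, so there is no joint limit of the
temperature and a Parisi parameter.
\end{itemize}

Several ingredients are borrowed. Three-valued fields belong to the
zero-temperature cavity method \cite{mp}. Interpolation for ground states, with
unpaired half-edges, appears in \cite{bgt}. The semidefiniteness of the edge
increments of the maximum cut, which is the starting point of
Lemma~\ref{lem:kernel}, is recorded in \cite{salez}; see also
\cite[Lemma 3.1]{al}. Our binomial series plays the part of the logarithmic series
in \cite{fl,pt}. Talagrand \cite{talagrand} interpolated fractional moments in
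fully connected models. Finally, the averaging in Section~\ref{sec:telescope} is
similar in spirit to the averaging over the amount of revealed information in the
pinning lemma \cite{montanari}.

Sections~\ref{sec:model} and~\ref{sec:proof} contain the whole proof. They use two
classical facts: the Schur product theorem (an entrywise product of positive
semidefinite matrices is positive semidefinite), and the fact about the
configuration model recalled next. Section~\ref{sec:more} is a supplement, showing
that the method also works at positive temperature with any number of RSB steps,
for finitely supported parameters.

\section{Configuration model with fields} \label{sec:model}

Attach $d$ half-edges to each of $N$ vertices. A uniform perfect matching of the
half-edges defines a multigraph $\Gconf_{N,d}$. It is simple with probability
tending to $e^{-(d^2-1)/4}>0$, and conditionally on this event it has the law of
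$\Gb_{N,d}$; see \cite[Section 2]{wormald}.

\subsection{Partial graphs and their weights}
In a \emph{partial graph} $G$, each half-edge is in one of three states: it is
\emph{paired} with another to form an edge, it carries a \emph{label} from
$[n]=\{1,\ldots,n\}$, or it is \emph{free}. For distinct free half-edges $u,v$ and
a label $i$, we obtain $G+uv$ by pairing $u$ with $v$, and $G+ui$ by giving $u$ the
label $i$.

Each labeled half-edge $u$ independently receives a \emph{field}
$\sigma_u\in\{-1,0,+1\}$, whose law is $\qb_i$ if its label is $i$. Writing
$\tau_u$ for the spin at the vertex of $u$, we define
\[ h(G,\sigma) := \min_{\tau \in \{\pm1\}^N}
\Big( \#\{\text{edges } uv : \tau_u=\tau_v\}
+ \#\{\text{labeled } u : \tau_u=\sigma_u\} \Big) ,\]
\[ w(G) := \Eb_\sigma\, z^{h(G,\sigma)}, \qquad W(G) := w(G)^m .\]
A single matrix describes the effect of a new edge, the effect of a new label, and
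the edge term of the formula.

\begin{lemma} \label{lem:kernel}
Let $G$ be a partial graph and $U$ its set of free half-edges. There is a positive
semidefinite matrix $K$, indexed by $U \sqcup [n]$ and with entries in $[0,1-z]$,
such that
\[ \frac{W(G+uv)}{W(G)} = 1-K_{uv}, \qquad
\frac{W(G+ui)}{W(G)} = 1-K_{ui}, \qquad
\Fed_z(\qb_i,\qb_j)^m = 1-K_{ij} \]
for all distinct $u,v \in U$ and all $i,j \in [n]$.
\end{lemma}

\begin{proof}
Fix $\sigma$, and let $\tau^1,\ldots,\tau^g$ be all the minimizers in the definition
of $h(G,\sigma)$. Call $(\tau^1_u,\ldots,\tau^g_u)$ the \emph{pattern} of $u$.
Adding a $\{0,1\}$-valued term to an integer-valued function raises the minimum by
one if the term equals $1$ at every minimizer, and leaves the minimum unchanged
otherwise. So a new edge $uv$ raises it exactly when $u$ and $v$ have the same
pattern. A new field $\sigma_u$ raises it exactly when the pattern of $u$ is
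$(\sigma_u,\ldots,\sigma_u)$, which is impossible for $\sigma_u=0$.

Take orthonormal vectors indexed by $\{\pm1\}^g$. Let $e_u$ be the one indexed by
the pattern of $u$, let $e_-$ and $e_+$ be those indexed by the two constant
patterns, and put $e_i := q_i^- e_- + q_i^+ e_+$ for $i \in [n]$. A new edge $uv$
multiplies $z^{h(G,\sigma)}$ by $1-(1-z)\langle e_u,e_v\rangle$. A new label $i$ at
$u$ multiplies it, on average over the new field, by
$1-(1-z)\langle e_u,e_i\rangle$. Moreover,
$\Fed_z(\qb_i,\qb_j)=1-(1-z)\langle e_i,e_j\rangle$.

Now average over $\sigma$. The matrix
\[ L_{xy} := \frac{1-z}{w(G)}\,
\Eb_\sigma \Big[ z^{h(G,\sigma)} \langle e_x,e_y\rangle \Big]
\qquad \big(x,y \in U \sqcup [n]\big) \]
is $1-z$ times a convex combination of Gram matrices with entries in $[0,1]$, and
\[ \frac{w(G+uv)}{w(G)} = 1-L_{uv}, \qquad
\frac{w(G+ui)}{w(G)} = 1-L_{ui}, \qquad
\Fed_z(\qb_i,\qb_j) = 1-L_{ij} .\]
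The required identities therefore hold with
\begin{equation} \label{eq:binomial}
K_{xy} := 1-(1-L_{xy})^m
= \sum_{\ell \geq 1} (-1)^{\ell-1}\binom{m}{\ell} (L_{xy})^\ell .
\end{equation}
As $0<m<1$, we have $0 \le K_{xy} \le L_{xy} \le 1-z$, and all the coefficients
$(-1)^{\ell-1}\binom m\ell$ are positive. Hence $K$ is positive semidefinite by the
Schur product theorem.
\end{proof}

\subsection{Random partial graphs}
For integers $t,s \ge 0$ with $2t+s \le 2M$, choose uniformly a matching with $t$
edges and a set of $s$ further half-edges to be left free. Give the remaining
half-edges independent labels with law $p$. Call the result $G_{t,s}$, and set
\[ Y_{t,s} := \Eb\, W(G_{t,s}) > 0 .\]
The graph $G_{M,0}$ is $\Gconf_{N,d}$. In $G_{0,0}$ the spins can be optimized
separately, and a vertex with fields $\sigma \in \{-1,0,+1\}^d$ contributes
$k(\sigma)$ to the minimum. Therefore
\begin{equation} \label{eq:ends}
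Y_{M,0} = \Eb\, z^{m h(\Gconf_{N,d})} \qquad \text{and} \qquad Y_{0,0} = A^N .
\end{equation}

Symmetry under permutations of the half-edges gives two sampling rules.
\begin{enumerate}
\item[(a)] Pairing two distinct, uniformly chosen free half-edges of $G_{t,s+2}$
produces the law of $G_{t+1,s}$.
\item[(b)] Giving an independent label with law $p$ to a uniformly chosen free
half-edge of $G_{t,s+1}$ produces the law of $G_{t,s}$.
\end{enumerate}
By Lemma~\ref{lem:kernel}, either operation multiplies $W$ by a factor in $[z,1]$.
So, whenever the terms are defined,
\begin{equation} \label{eq:crude}
Y_{t+1,s} \le Y_{t,s+2} \qquad \text{and} \qquad
z\,Y_{t,s+1} \le Y_{t,s} \le Y_{t,s+1} .
\end{equation}

\section{Proof of the 2-RSB bound} \label{sec:proof}

\subsection{Adding one edge}
The semidefiniteness of $K$ gives a much sharper relation than \eqref{eq:crude}.

\begin{lemma} \label{lem:step}
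If $t,s \geq 0$ and $2t+s+2 \le 2M$, then
\[ B\, Y_{t+1,s}\, Y_{t,s+2} \le \frac{s+2}{s+1}\, Y_{t,s+1}^2 .\]
\end{lemma}

\begin{proof}
Fix an outcome $G$ of $G_{t,s+2}$, and take $U$ and $K$ from
Lemma~\ref{lem:kernel}. Let $\lambda_u := 1/(s+2)$ for $u \in U$ and
$\lambda_i := -p_i$ for $i \in [n]$. These numbers sum to zero, so
\[ \sum_{x,y} \lambda_x \lambda_y (1-K_{xy}) = -\lambda^{\top} K \lambda \le 0 .\]
Discard the terms with $x=y \in U$, which are positive, and multiply by $W(G)$:
\[ \frac{1}{(s+2)^2} \sum_{\substack{u,v \in U\\ u \neq v}} W(G+uv) + B\,W(G)
\le \frac{2}{s+2} \sum_{u \in U} \sum_{i=1}^n p_i\, W(G+ui) .\]
Taking the expectation over $G$ and using (a) and (b), we obtain
\[ \frac{s+1}{s+2}\, Y_{t+1,s} + B\, Y_{t,s+2} \le 2\, Y_{t,s+1} .\]
By the inequality of arithmetic and geometric means, the product of the two terms
on the left is at most $Y_{t,s+1}^2$.
\end{proof}

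\subsection{Telescoping} \label{sec:telescope}
It remains to multiply these inequalities together.

\begin{proof}[Proof of \eqref{eq:moment} and Theorem~\ref{thm:main}]
Let $R := \lfloor \sqrt M \rfloor$. Fix $0 \le t<M-R$, and for $0 \le s \le R$ put
$\rho_s := Y_{t,s+1}/Y_{t,s}$. By \eqref{eq:crude} we have $1 \le \rho_s \le 1/z$.
For $s<R$, Lemma~\ref{lem:step} reads
\[ B\, \frac{Y_{t+1,s}}{Y_{t,s}} \le
\frac{s+2}{s+1} \cdot \frac{\rho_s}{\rho_{s+1}} .\]
In the product over $s=0,\ldots,R-1$, both fractions on the right telescope, leaving
$(R+1)\rho_0/\rho_R \le (R+1)/z$. Hence the geometric means
$P_t := (Y_{t,0}\cdots Y_{t,R-1})^{1/R}$ satisfy
\begin{equation} \label{eq:recursion}
P_{t+1} \le \frac1B \Big( \frac{R+1}{z} \Big)^{1/R} P_t
\qquad (0 \le t < M-R).
\end{equation}
At the two ends, \eqref{eq:crude} gives
\[ P_0 \le z^{-R}\, Y_{0,0} \qquad \text{and} \qquad
P_{M-R} \ge z^{2R}\, Y_{M-R,2R} \ge z^{2R}\, Y_{M,0} .\]
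The factor in \eqref{eq:recursion} is at least $1$ because $B \le 1$, and it is
applied at most $M$ times. Thus
\begin{equation} \label{eq:final}
Y_{M,0} \le z^{-3R} \Big( \frac{R+1}{z} \Big)^{M/R} B^{-M}\, Y_{0,0}
= e^{O(\sqrt N \log N)} B^{-M}\, Y_{0,0} .
\end{equation}
Conditioning $\Gconf_{N,d}$ to be simple increases the expectation of a positive
variable by at most a constant factor. So \eqref{eq:ends} and \eqref{eq:final}
prove \eqref{eq:moment}.

Finally, Jensen's inequality and \eqref{eq:moment} give
\[ -m\log(1/z)\, \Eb\, h(\Gb_{N,d}) \le N \log A - M \log B + o(N) .\]
Since $\log Z_{G,\beta} \le N\log 2-\beta h(G)$ for every graph on $N$ vertices,
\[ \frac{\Phi_d(\beta)}{\beta} \le \frac{\log 2}{\beta}
+ \frac{\log A-(d/2)\log B}{m\log(1/z)} .\]
Letting $\beta \to \infty$ completes the proof.
\end{proof}

\section{More steps of symmetry breaking} \label{sec:more}

The same argument proves the general replica bound of \cite{ssz}, in the form quoted
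in \cite[Theorem 3.2]{harangi}, when the order parameter is finitely supported at
every level.

Fix $\beta>0$, $r \geq 1$ and $m_1,\ldots,m_r \in (0,1)$. Let $T_0 := \{-1,+1\}$. For
$1\le j \le r$, let $T_j$ be a nonempty finite set of probability distributions on
$T_{j-1}$, and let $p$ be a probability distribution on $T_r$. From a positive
function $f_0$ on $T_0^b$ we obtain functions $f_j$ on $T_j^b$ by
\begin{equation} \label{eq:lift}
f_j(\eta_1,\ldots,\eta_b) :=
\big( \Eb_\sigma\, f_{j-1}(\sigma_1,\ldots,\sigma_b) \big)^{m_j} ,
\end{equation}
where the $\sigma_\ell$ are independent with laws $\eta_\ell$. Apply this to
\[ f_0^{\mathrm{star}}(\sigma_1,\ldots,\sigma_d) :=
\sum_{\tau=\pm1} e^{-\beta \#\{\ell \,:\, \sigma_\ell=\tau\}} ,
\qquad
f_0^{\mathrm{edge}}(\sigma_1,\sigma_2) := e^{-\beta \mathbf 1\{\sigma_1=\sigma_2\}} .\]

\begin{theorem}
With these finitely supported parameters, let $A$ and $B$ be the expectations of
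$f_r^{\mathrm{star}}$ and $f_r^{\mathrm{edge}}$ at independent arguments with law $p$.
Then
\[ \Phi_d(\beta)\, m_1 \cdots m_r \le \log A - \frac d2 \log B .\]
\end{theorem}

\begin{proof}
Put $z := e^{-\beta}$. For a partial graph $G$ with labels in $T_0$, regard the labels
as fields, and let $W_0(G)$ be the partition function at $\beta$ of the energy
minimized in Section~\ref{sec:model}. For labels in $T_j$, define $W_j(G)$ by applying
\eqref{eq:lift} to $W_0$ as a function of the labels. We claim that
Lemma~\ref{lem:kernel} holds with label set $T_j$, weight $W_j$ and edge term
$f_j^{\mathrm{edge}}$.

For $j=0$, take $K_{xy} := (1-z)\,\Pb(\tau_x=\tau_y)$, where $\tau$ has the Boltzmann
distribution and $\tau_x := x$ for $x \in T_0$. This is $1-z$ times an average of
Gram matrices with entries in $\{0,1\}$, and it satisfies the three identities.

For $j \geq 1$, let $G^\sigma$ arise from $G$ by replacing each label with an
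independent sample from it, and let $K^\sigma$ be the matrix of $G^\sigma$ at level
$j-1$. Let $Q$ be the stochastic matrix from $U \sqcup T_j$ to $U \sqcup T_{j-1}$ that
is the identity on $U$ and whose row at $\eta \in T_j$ is the distribution $\eta$. Then
\[ L := \frac{\Eb_\sigma \big[ W_{j-1}(G^\sigma)\, Q K^\sigma Q^{\top} \big]}
{\Eb_\sigma W_{j-1}(G^\sigma)} \]
is positive semidefinite with entries in $[0,1-z]$. By linearity, it satisfies the
three identities for $W_j^{1/m_j}$ and $(f_j^{\mathrm{edge}})^{1/m_j}$. Now
\eqref{eq:binomial} with $m=m_j$ proves the claim.

The derivation of \eqref{eq:final} used no property of the positive weight $W$ other
than Lemma~\ref{lem:kernel}, so it applies to $W_r$. Here
$Y_{M,0}=\Eb\, Z_{G,\beta}^{m_1\cdots m_r}$ with $G=\Gconf_{N,d}$. Also $Y_{0,0}=A^N$,
because \eqref{eq:lift} respects products of functions of disjoint sets of arguments.
Conditioning on simplicity and applying Jensen's inequality finishes the proof.
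\end{proof}

\end{document}
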